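\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{hypothesis}{Hypothesis H}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Limits of ReLU Network Transformation\\ Beyond Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A class of ReLU networks can approximate another class only if it has at least as much metric entropy. For classical smoothness classes, the analogous condition is essentially sufficient. We show that for transformation between networks it is not, and we identify a quantity that takes its place. Networks of width $W$ and depth $L$ have metric entropy about $W^2L^2$, yet the threshold at which they approximate all shallow networks with $n$ neurons in polylogarithmic dimension is $WL^2=n^{1\pm o(1)}$. Sufficiency is unconditional, and necessity holds under the nonuniform strong exponential time hypothesis. Under the same hypothesis, some sparse univariate networks admit no polynomial reduction in width at their own depth, even with full connectivity and at constant $L^1$ accuracy, although covering numbers would allow the width to drop to its square root. Sparsity is therefore necessary for entropy-optimal approximation. Finally, we prove without any hypothesis that approximating shallow networks with $d$ inputs and $n$ neurons to within $2^{-b}$ takes at least $d\min\{n,b\}/64$ weights, for $b\ge C\log(2nd)$, whatever the depth and weight magnitude. Covering numbers give only order $\sqrt{dnb}$.
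\end{abstract}

\section{Introduction}

Metric entropy has been a very reliable guide to what ReLU networks can approximate. Ou and B\"olcskei \cite{OB} determined it up to constant factors for fully-connected networks with bounded weights. Disregarding logarithmic factors, it is $W^2L^2$ for width $W$ and depth $L$, and it is $sL$ for sparse networks with $s$ nonzero weights. For Lipschitz, Sobolev, Besov, and mixed-smoothness classes, an architecture reaches a given accuracy essentially as soon as its entropy exceeds that of the target class, regardless of how this entropy is divided between width and depth \cite{OB,SYZ,Yang,YF}.

The same comparison is used in \cite[Section 3.1]{OB} to bound what \emph{network transformation} can achieve, that is, the approximation of one class of networks by another. It leaves open whether the bound can be attained. One exception has long been known, namely that shallow networks cannot reproduce the oscillations of deep ones \cite{Tel}. The question is thus whether entropy is all that matters once this exception is out of the way. Can a shallow network with $n$ neurons be converted into any architecture with $W^2L^2\approx n$? Can a sparse network be converted into a fully-connected one of width $\sqrt{s/L}$, which has the same depth and about the same entropy? For univariate shallow networks, a conversion at equal parameter count is indeed possible at every width \cite{DDFHP}.

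We give three results. The first determines the architectures into which shallow networks in polylogarithmic dimension can be transformed. The governing quantity is $WL^2$, the number of neurons times the depth, and not the entropy $W^2L^2$. Moreover, $WL$ nonzero weights suffice, so full connectivity brings no polynomial gain.

The second result concerns sparse networks on $[0,1]$. At constant $L^1$ accuracy, $WL^2$ again cannot be reduced polynomially. At equal depth the required width is therefore $s/L$ and not $\sqrt{s/L}$. Consequently, fully-connected networks of that depth cannot meet the entropy balance on which the theory of optimal regression in \cite[Section 4.2]{OB} rests.

The lower bounds in these two results are \emph{conditional}. What we prove is that a better transformation would refute the nonuniform strong exponential time hypothesis, and we do not know how to remove this assumption. Our third result is unconditional. It shows that, in high dimension and at high accuracy, shallow networks cannot be compressed by more than a constant factor, even by networks of arbitrary depth with arbitrary real weights. Neither entropy nor oscillation accounts for this.

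Earlier work on transforming wide networks into narrow ones includes the general simulation of Vardi, Yehudai, and Shamir \cite{VYS} and the exact serialization of shallow networks in \cite{Stier}, which has $WL\approx n$. Ma and Yang \cite{MY} prove lower bounds in terms of $sL$ and $W^2L^2$ for spectral Barron functions. Like those in \cite{OB}, these are entropy bounds. We are not aware of earlier lower bounds of the kind proved here.

Several of our tools are borrowed. Evaluating threshold circuits on many inputs by rectangular matrix multiplication is due to Williams \cite{W18}, who also derived lower bounds for depth-two exact threshold circuits from fine-grained hypotheses \cite{W24}. Hard instances of this type were encoded in shallow networks in \cite{BIS}, and the use of low-degree extensions for fine-grained average-case hardness follows \cite{BRSV}. Our construction combines bit extraction \cite{BMM} with Chinese remainder packing, as used for batching in homomorphic encryption \cite{Cheon}.

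Section~\ref{sec:shallow} treats shallow networks, Section~\ref{sec:sparse} sparse networks, and Section~\ref{sec:uncond} the unconditional bound. Notation and elementary network constructions are collected in the appendices.

\subsection{Important Definitions}

We follow the conventions of \cite{OB}. Let $\rho(x)=\max\{x,0\}$.

\begin{definition}
A ReLU network of depth $L$ is a composition of $L$ affine maps, with $\rho$ applied elementwise between consecutive maps. Its width is the largest dimension of a layer, including the input layer. Its weights are the entries of its matrices and bias vectors, and its connectivity is the number of nonzero weights. We write $\cR(d,W,L,B,s)$ for the functions $\R^d\to\R$ realized with width at most $W$, depth at most $L$, weights in $[-B,B]$, and connectivity at most $s$. We omit $s$ when it is unconstrained, and we always take $B\ge1$. The \emph{work} of $\cR(d,W,L,B)$ is
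\[
\mathsf w=WL^2\log(2B).
\]
The class of shallow networks with $n$ neurons is
\[
\cS(d,n)=\Bigl\{x\mapsto\sum_{i=1}^na_i\,\rho(w_i\cdot x+b_i):\ a_i,b_i\in[-1,1],\ w_i\in[-1,1]^d\Bigr\}.
\]
\end{definition}

The minimax error of transforming $\mathcal G$ into $\mathcal F$ is
\[
\cA(\mathcal G,\mathcal F,L^p)=\sup_{f\in\mathcal G}\inf_{g\in\mathcal F}\|f-g\|_{L^p([0,1]^d)}.
\]
A $k$-CNF is a conjunction of clauses, each a disjunction of at most $k$ literals.

\begin{hypothesis}
For every $\eta>0$ there is a $k\in\N$ such that no family of Boolean circuits of size $O(2^{(1-\eta)N})$ computes the number of satisfying assignments of $k$-CNFs in $N$ variables.
\end{hypothesis}

Since counting is at least as hard as deciding, H is implied by the nonuniform version of the strong exponential time hypothesis of Impagliazzo and Paturi \cite{IP}.

\section{Transformation of Shallow Networks}\label{sec:shallow}

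\begin{theorem}\label{thm:shallow}
Let $\alpha,\beta>0$. For $k,n\in\N$, set
\[
d=\lceil\log n\rceil^k,\qquad \varepsilon=2^{-d^2},\qquad W=\lceil n^\alpha\rceil,\qquad L=\lceil n^\beta\rceil .
\]
\begin{enumerate}
\item[(i)] If $\alpha+2\beta>1$, then for every $k$ and all sufficiently large $n$,
\[
\cA\bigl(\cS(d,n),\cR(d,W,L,1,WL),L^\infty\bigr)\le\varepsilon .
\]
\item[(ii)] If $\alpha+2\beta<1$ and H holds, then for some $k$ and infinitely many $n$,
\[
\cA\bigl(\cS(d,n),\cR(d,W,L,n),L^1\bigr)>\varepsilon .
\]
The same is true with $L^1$ replaced by $L^\infty$ and $\varepsilon$ replaced by $1/4$.
\end{enumerate}
\end{theorem}

At accuracy $\varepsilon$, the class $\cS(d,n)$ has metric entropy at most $n^{1+o(1)}$, as one sees by rounding its weights. By \cite[Theorem 2.1]{OB}, the class $\cR(d,W,L,1)$ has metric entropy $n^{2\alpha+2\beta+o(1)}$. Covering numbers therefore exclude nothing when $2\alpha+2\beta>1$, whereas the true boundary is $\alpha+2\beta=1$, for every $p\in[1,\infty]$. The two lines meet only at $\alpha=0$. At polylogarithmic depth, entropy would permit width about $\sqrt n$, but the theorem excludes every width $n^{1-\delta}$ with $\delta>0$.

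\subsection{Proof of the Upper Bound in Theorem~\ref{thm:shallow}}

A register that is read by a deep network can hold many digits. We use these digits to evaluate many neurons at once. This works for any computation made of additions and multiplications by constants, with the constants selected by input bits.

\begin{definition}
Let $\ell\ge\max\{D,2\}$. A function $g:\{0,1\}^D\to\Z$ is \emph{$\ell$-simple} if $|g|\le2^\ell$ and there are matrices $M_t(0),M_t(1)\in\Z^{\ell\times\ell}$, $t=1,\dots,\ell$, such that
\[
g(\xi)=e_1^TM_\ell(\xi_\ell)\cdots M_1(\xi_1)\,e_1,
\]
where the indices of $\xi$ are read modulo $D$.
\end{definition}

Padding shows that an $\ell$-simple function is $\ell'$-simple for all $\ell'\ge\ell$.

\begin{proposition}\label{prop:pack}
Let $R,K,\ell,n\in\N$ satisfy $n\le RK^2\le2^\ell$, and let $g_1,\dots,g_n$ be $\ell$-simple functions on $\{0,1\}^D$. There is a network
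\[
G\in\cR(D,\,R\ell^{C},\,K\ell^{C},\,1,\,RK\ell^{C}),
\]
with $C$ an absolute constant, such that $|G(\xi)-\sum_ig_i(\xi)|\le1/4$ for all $\xi\in\{0,1\}^D$.
\end{proposition}

\begin{proof}
Add zero functions so that $n=RK^2$, and relabel the functions as $g_{a,k}$ with $a\le RK$ and $k\le K$. Let $H=2^{2\ell}$. By Chebyshev's estimates there are distinct primes $p_1,\dots,p_K$ with $2H<p_k\le2^{O(\ell)}$. Let $Q$ be their product.

\emph{Packing.} For each $a$, $t$, and $v\in\{0,1\}$, choose $\overline M_{a,t}(v)\in\{0,\dots,Q-1\}^{\ell\times\ell}$ congruent modulo $p_k$ to the matrix $M_t(v)$ of $g_{a,k}$, for all $k$ simultaneously. Define the nonnegative integer
\[
Y=H+\sum_{a=1}^{RK}e_1^T\overline M_{a,\ell}(\xi_\ell)\cdots\overline M_{a,1}(\xi_1)e_1 .
\]
Since $|\sum_ag_{a,k}|\le H$ and $p_k>2H$, we have
\begin{equation}\label{eq:slot}
Y\bmod p_k=H+\sum_ag_{a,k}(\xi).
\end{equation}

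\emph{Computing $Y$.} Let $q=\lceil\log(\ell Q)\rceil=O(K\ell)$. The matrices $A(v)=2^{-q}\overline M_{a,t}(v)$ map $[0,1]^\ell$ into itself. Hence, for $y\in[0,1]^\ell$,
\[
A(\xi_t)y=\rho\bigl(A(1)y-(1-\xi_t)\mathbf 1\bigr)+\rho\bigl(A(0)y-\xi_t\mathbf 1\bigr).
\]
One summand of $Y$, scaled by $2^{-q\ell}$, is thus computed exactly with width $O(\ell)$ and depth $O(\ell)$. Use $R$ parallel lanes, each of which keeps a copy of $\xi$ and accumulates $K$ summands one after the other. With $N=q\ell+2\ell+1$ we have $Y<2^N$. Adding the lanes gives $2^{-N}Y$, with width $O(R\ell)$, depth $O(K\ell)$, and connectivity $O(RK\ell^3)$.

\emph{Unpacking.} Write $Y=\sum_{j<N}Y_j2^j$ in binary. Choose an integer $\gamma=O(\ell)$ with $2^\gamma\ge4KN\max_kp_k$, and set
\[
Z_k=\sum_{j<N}Y_j\Bigl\lceil\frac{2^\gamma\,(2^j\bmod p_k)}{p_k}\Bigr\rceil,\qquad Z=\sum_{k=1}^K2^{2\gamma(k-1)}Z_k .
\]
We have $Z_k\le N2^\gamma<2^{2\gamma}$, so the $Z_k$ occupy disjoint blocks of digits of $Z$. The rounding errors in $Z_k$ add up to some $\vartheta_k\in[0,N]$, and $N<2^\gamma/p_k$. Therefore
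\[
Z_k\bmod2^\gamma=\frac{2^\gamma\,(Y\bmod p_k)}{p_k}+\vartheta_k ,
\]
which implies
\begin{equation}\label{eq:decode}
0\le\sum_kp_k2^{-\gamma}(Z_k\bmod2^\gamma)-\sum_k(Y\bmod p_k)\le\tfrac14 .
\end{equation}
Now $2^{-2\gamma K}Z$ is a linear combination of the digits of $Y$ with coefficients in $[0,1]$. The first sum in \eqref{eq:decode} is a linear combination of the digits of $Z$ with coefficients in $[0,2^\gamma]$. Two applications of Lemma~\ref{lem:functional} compute this sum from $2^{-N}Y$, with constant width and depth $O(N+\gamma K)=O(K\ell^2)$. Subtracting $KH$ and using \eqref{eq:slot} finishes the construction. The weights are brought into $[-1,1]$ as explained in Appendix~\ref{app:notation}.
\end{proof}

We need two examples of simple functions.

\begin{lemma}\label{lem:simple}
The following functions on $\{0,1\}^D$ are $(2Dq)^{O(1)}$-simple.
\begin{enumerate}
\item[(a)] The function $a\rho(z)$, where $z=u_0+\sum_ju_j\xi_j$ has integer coefficients, $a\in\Z$, and $|a|,|z|<2^q$ throughout.
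\item[(b)] A product of at most $D$ such affine forms $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
A scalar $v$ can be multiplied by $z$ in one pass over the bits. Start from $(v,u_0v)^T$, apply the matrices $\bigl(\begin{smallmatrix}1&0\\u_j\xi_j&1\end{smallmatrix}\bigr)$, and keep the second entry. This proves (b). For (a), it remains to produce the scalar $1_{z\ge0}$.

This scalar is the coefficient of $2^q$ in the binary expansion of $z+2^q\in[0,2^{q+1})$. Replace $u_0+2^q$ and the $u_j$ by their nonnegative residues modulo $2^{q+1}$, and add the $D+1$ terms column by column, with one pass over the bits per column. The running column sum, including the carry, never exceeds $2D+2$. The addition is thus performed in $q+1$ passes by an automaton with $2D+3$ states and time-dependent transitions. Representing states by unit vectors turns each transition into a $0/1$ matrix. Linear maps applied between passes are absorbed into the adjacent matrices.
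\end{proof}

We can now prove part (i). Let $f\in\cS(d,n)$ and $r=\lceil\log(8nd/\varepsilon)\rceil$. For $\xi\in\{0,1\}^{d\times r}$, define $\hat x(\xi)$ by $\hat x_j=2\sum_{t\le r}\xi_{jt}2^{-t}$. Round the weights of $f$ towards zero to multiples of $2^{-r}$, and call the result $\hat f$. If $x\in[0,1]^d$ and $\|\hat x(\xi)-x\|_\infty\le2^{1-r}$, then
\[
|\hat f(\hat x(\xi))-f(x)|\le n(4d+2)2^{-r}.
\]
By Lemma~\ref{lem:simple}(a), $2^{3r}\hat f(\hat x(\xi))$ is a sum of $n$ functions that are $\ell$-simple with $\ell=(\log n)^{O(k)}$. Put $(\alpha',\beta')=(\alpha,\beta)/(\alpha+2\beta)$, $R=\lceil n^{\alpha'}\rceil$, and $K=\lceil n^{\beta'}\rceil$, so that $RK^2\ge n$. Proposition~\ref{prop:pack} gives a network $G$ with $|2^{-3r}G(\xi)-f(x)|\le\varepsilon$ for all such pairs $(\xi,x)$.

To obtain $\xi$ from $x$, we use the familiar device of taking a median over shifted grids. Let
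\[
x^{(t)}=\frac x2+\frac{t\,2^{-r}}{2d+1}\mathbf 1,\qquad t=0,\dots,2d,
\]
and let $\tau$ be the largest power of two not exceeding $2^{-r}/(4d+2)$. For each coordinate $j$, at most one $t$ has $\dist(x^{(t)}_j,2^{-r}\Z)<\tau$. For at least $d+1$ values of $t$, Lemma~\ref{lem:digitize} therefore returns the first $r$ digits $\xi$ of all coordinates of $x^{(t)}$, and then $\|\hat x(\xi)-x\|_\infty\le2^{1-r}$. Apply $2^{-3r}G$ to each of the $2d+1$ results and output the median. It is within $\varepsilon$ of $f(x)$.

The width, depth, and connectivity are at most $R$, $K$, and $RK$, respectively, times a power of $\log n$. Since $\alpha'<\alpha$ and $\beta'<\beta$, part (i) follows. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:shallow}}

The main observation is that, over a large batch of inputs, the cost of evaluating a network is governed by its work and not by its number of weights. We use the theorem of Lotti and Romani \cite{LR} in the following form. For every $\eta>0$ there are $c,h\in\N$, $h\ge2$, such that an $h\times h$ matrix can be multiplied by an $h\times h^c$ matrix through a bilinear algorithm over $\mathbb Q$ with at most $h^{c+1+\eta}$ multiplications.

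An \emph{encoding} is a map $\xi\mapsto x(\xi)\in[0,1]^d$ on a Boolean cube, together with binary expansions of the coordinates of $x(\xi)$ in which every digit depends on at most one bit of $\xi$.

\begin{lemma}\label{lem:batch}
For every $\eta>0$ there are $c,C\in\N$ with the following property. Let $g\in\cR(d,W,L,B)$, let $\mathsf w$ be the work of this class, and let $x(\cdot)$ be an encoding. There is a function $\hat g$ with
\begin{equation}\label{eq:ghat}
|\hat g(\xi)-g(x(\xi))|\le1/16\qquad\text{for all }\xi,
\end{equation}
such that, for every $J\ge W^c$, a Boolean circuit of size at most $CJ\mathsf w^{1+\eta}$ evaluates $\hat g$ at any $J$ given arguments.
\end{lemma}

\begin{proof}
Let $b=\lceil L\log(4WB)\rceil+4$. Define $\hat g$ by running the network with inputs, weights, and the output of every layer truncated to $b$ fractional binary digits. The exact values in layer $j$ are at most $(2WB)^j$ in magnitude. The errors in the maximum norm hence satisfy $E_0\le2^{-b}$ and
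\[
E_j\le WB\,E_{j-1}+2^{-b}\bigl(W(2WB)^{j-1}+2\bigr).
\]
Induction gives $E_j\le2^{-b}(4WB)^j$, which implies \eqref{eq:ghat}.

On $J$ inputs, a layer amounts to the product of a $W\times W$ and a $W\times J$ integer matrix with $O(b)$-bit entries, followed by $O(WJ)$ additions, comparisons, and truncations. Pad $W$ to a power $h^i$, split the columns into blocks of size $h^{ci}$, and apply the bilinear algorithm recursively. This takes $O(JW^{1+\eta})$ arithmetic operations.

After clearing denominators, the algorithm uses integers only and returns $\kappa^i$ times the product, for a fixed integer $\kappa$ that we divide out at the end. Since $i=O(\log W)$, all intermediate integers have $O(b)$ bits. With fast integer arithmetic, each operation takes $O(b^{1+\eta})$ gates. The total size is $O(LJW^{1+\eta}b^{1+\eta})=O(J\mathsf w^{1+2\eta})$. Renaming $\eta$ completes the proof.
\end{proof}

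Fix $k$ and $m$. Let $D\le(2m+1)^k$ be the number of clauses with at most $k$ literals in $m$ variables, including the empty clause. We identify a $k$-CNF with its indicator vector $z\in\{0,1\}^D$. For $y\in\{0,1\}^m$, let $V(y)$ be the set of clauses that $y$ violates, and define
\begin{equation}\label{eq:P}
P_{k,m}(z)=\sum_{y\in\{0,1\}^m}\ \prod_{j\in V(y)}(1-z_j).
\end{equation}
On $\{0,1\}^D$, this polynomial counts satisfying assignments.

Write $[v]$ for an element of $\{0,\dots,2^m\}$ nearest to $v$. We say that a network $g$ \emph{determines $P_{k,m}$ at cost $t$} if there is an encoding with the following property. For every $\hat g$ satisfying \eqref{eq:ghat}, some circuit of size at most $t$ computes $P_{k,m}$ on $\{0,1\}^D$ using a single round of queries to $[\hat g]$.

\begin{proposition}\label{prop:reduction}
Let $\delta\in(0,1)$. Suppose that, for every $k$ and all sufficiently large $m$, some network in a class of work at most $2^{(1-\delta)m}$ determines $P_{k,m}$ at cost $m^{O_k(1)}$. Then H is false.
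\end{proposition}

\begin{proof}
Take $c$ from Lemma~\ref{lem:batch} with $\eta=\delta/2$. It does not depend on $k$. Given a $k$-CNF in $N$ variables, put $m=\lceil N/(c+1)\rceil$ and add at most $c$ dummy variables, so that there are $(c+1)m$ in all. This multiplies the count by a known power of two.

For each of the $2^{cm}$ assignments to the last $cm$ variables, form the indicator vector $z$ of the remaining formula. The required count is the sum of the corresponding values $P_{k,m}(z)$. Collect the queries for all these $z$ into one batch. Padded if necessary, it has between $2^{cm}\ge W^c$ and $2^{cm}m^{O_k(1)}$ elements. Since $(1+\eta)(1-\delta)\le1-\delta/2$, Lemma~\ref{lem:batch} yields a circuit of total size
\[
2^{cm}\,2^{(1-\delta/2)m}\,m^{O_k(1)}=O\bigl(2^{(1-\eta')N}\bigr),\qquad\eta'=\frac{\delta}{3(c+1)} .
\]
As $\eta'$ is independent of $k$, this contradicts H.
\end{proof}

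To prove part (ii), suppose that its conclusion fails for every $k$. Fix $k$, let $m$ be large, and take $n=2^m$ and $d=m^{k+1}\ge D$. The function
\[
f(x)=\sum_{y\in\{0,1\}^m}\rho\Bigl(1-\sum_{j\in V(y)}x_j\Bigr)
\]
belongs to $\cS(d,n)$. It agrees with $P_{k,m}$ on $\{0,1\}^d$, the last $d-D$ coordinates being ignored. By assumption, there is $g\in\cR(d,W,L,n)$ with $\|f-g\|_{L^1}\le2^{1-d^2}$.

Let $\tau=1/(8nd)$. For $z\in\{0,1\}^d$ and $u\in[0,\tau]^d$, set $x_u(z)=(|z_j-u_j|)_{j\le d}$. For fixed $u$ this is an encoding, because $1-u_j$ has a binary expansion complementary to that of $u_j$. As $u$ varies, the points $x_u(z)$ fill $2^d$ disjoint cubes. Hence some $u$ satisfies
\[
\sum_{z\in\{0,1\}^d}|f-g|(x_u(z))\le2^{1-d^2}(8nd)^d\le\tfrac18 ,
\]
where we used $d\ge m^2$. The function $f$ is $nd$-Lipschitz in the maximum norm, so $|g(x_u(z))-P_{k,m}(z)|\le1/4$ for all $z$. It follows that $[\hat g]=P_{k,m}$ for every $\hat g$ satisfying \eqref{eq:ghat}.

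The work of $\cR(d,W,L,n)$ is $n^{\alpha+2\beta+o(1)}$, and $\alpha+2\beta<1$. Proposition~\ref{prop:reduction} now contradicts H. For the $L^\infty$ statement, take $u=0$ and a network $g$ with uniform error at most $1/3$. \qed

\section{Transformation of Sparse Networks}\label{sec:sparse}

The $L^1$ bound in Theorem~\ref{thm:shallow} involves a growing dimension and a small error. Neither is needed if the network to be transformed is sparse and deep. Let $\cT_1(v)=\max\{-1,\min\{1,v\}\}$.

\begin{theorem}\label{thm:sparse}
Assume H, and let $\alpha,\beta,\tilde\alpha,\tilde\beta>0$ satisfy $\tilde\alpha+2\tilde\beta<\alpha+2\beta$. For infinitely many $n$ there is a function $f\in\cR(1,n^\alpha,n^\beta,1,n^{\alpha+\beta})$ with values in $[0,1]$ such that
\[
\|f-g\|_{L^1([0,1])}\ge\|f-\cT_1\circ g\|_{L^1([0,1])}>2^{-12}
\]
for all $g\in\cR(1,n^{\tilde\alpha},n^{\tilde\beta},n)$.
\end{theorem}

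Write $W=n^\alpha$, $L=n^\beta$, and $s=WL$, and consider $\tilde\beta=\beta$. By \cite[Theorems 2.1 and 5.1]{OB}, a fully-connected class of width slightly above $\sqrt{s/L}=\sqrt W$ already has more entropy than the sparse class. Theorem~\ref{thm:sparse} excludes every width $W^{1-\delta}$. This is sharp, since width $W$ trivially suffices. Oscillation is not the cause. The conclusion persists for $\tilde\beta$ slightly larger than $\beta$, where the approximating networks can have far more linear pieces than $f$.

There is a consequence for nonparametric regression with uniform design. If $f$ is the regression function, then every estimator with values in $\cT_1\circ\cR(1,W^{1-\delta},L,n)$ has prediction error above $2^{-24}$, at every sample size. Fully-connected classes of depth $L$ that avoid this must have entropy about $W^2L^2$, whereas the sparse class has entropy about $WL^2$. The balance between the two entropies required in \cite[Section 4.2]{OB} thus fails by a polynomial factor. Kohler and Langer \cite{KL} showed that the sparsity constraint of \cite{SH} can be dropped for hierarchical composition models. Under H, this cannot be done at equal entropy for general sparse networks.

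\subsection{Proof of Theorem~\ref{thm:sparse}}

We use the standard local decoder for the concatenated Reed--Muller and Hadamard codes \cite[Chapter 19]{ABk}, and include the argument to fix the constants. For a prime $q<2^{m+1}$ and $v\in\F_q$, let $\mathrm{bin}(v)\in\{0,1\}^{m+1}$ be the binary representation of $v$.

\begin{lemma}\label{lem:local}
Let $q>4D$, let $P:\F_q^D\to\F_q$ be a polynomial of degree at most $D$, and put $h(z,t)=\mathrm{bin}(P(z))\cdot t\bmod2$. Suppose that a Boolean function $h'$ differs from $h$ on at most a fraction $2^{-8}$ of $\F_q^D\times\{0,1\}^{m+1}$. Then $P$ is computed on $\{0,1\}^D$ by a circuit of size $(2Dm)^{O(1)}$ with a single round of queries to $h'$.
\end{lemma}

\begin{proof}
For all but a fraction $1/32$ of the points $z$, the function $h'(z,\cdot)$ errs on at most $1/8$ of its arguments. For these $z$ and uniform $t$, the value $h'(z,t)\oplus h'(z,t\oplus e_i)$ equals the $i$-th digit of $P(z)$ with probability at least $3/4$. Majority votes thus give a randomized procedure that errs with probability at most $1/20$ at a uniformly random point.

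Given an arbitrary $z$, choose $v\in\F_q^D$ uniformly and run this procedure at $z+\lambda v$, $\lambda=1,\dots,4D$. Each of these points is uniform, so with probability at least $4/5$ no more than $D$ answers are wrong. Berlekamp--Welch decoding then recovers the polynomial $\lambda\mapsto P(z+\lambda v)$, and hence $P(z)$. No query depends on an answer. After $O(D)$ repetitions the failure probability is below $2^{-D}$, so one fixed choice of the random variables works for all $z\in\{0,1\}^D$.
\end{proof}

Suppose that the conclusion of the theorem fails for all large $n$. Choose $0<\alpha'<\alpha$ and $0<\beta'<\beta$ with $\sigma:=\alpha'+2\beta'>\tilde\alpha+2\tilde\beta$. Fix $k$, let $m$ be large, and set
\[
n=\lceil2^{m/\sigma}\rceil,\qquad R=\lceil n^{\alpha'}\rceil,\qquad K=\lceil n^{\beta'}\rceil,
\]
so that $RK^2\ge2^m$. Choose a prime $q\in(2^m,2^{m+1})$. We regard a string $\xi$ of $r=2mD+m+1$ bits as a pair $(z,t)$ with $z\in\{0,\dots,2^{2m}-1\}^D$ and $t\in\{0,1\}^{m+1}$, and also as an integer in $[0,2^r)$. Define
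\[
h(\xi)=\mathrm{bin}\bigl(P_{k,m}(z)\bmod q\bigr)\cdot t\bmod2 .
\]

\emph{Construction of $f$.} We build $f$ such that
\begin{equation}\label{eq:teacher}
f\bigl(2^{-r}(\xi+u)\bigr)=h(\xi)\qquad\text{for all }\xi\text{ and all }u\in[1/4,3/4].
\end{equation}
On these inputs, Lemma~\ref{lem:digitize} recovers $\xi$. By \eqref{eq:P} and Lemma~\ref{lem:simple}(b), $P_{k,m}(z)$ is a sum of $2^m$ functions of $\xi$ that are $m^{O_k(1)}$-simple. Proposition~\ref{prop:pack} provides a value $G(\xi)$ within $1/4$ of this integer. With $M=m+2mD$ we have $|P_{k,m}(z)|\le2^M$. Lemma~\ref{lem:digitize}, applied to $2^{-M-2}(G(\xi)+2^M+1/2)$ with $\tau=2^{-M-4}$, returns the binary digits of $P_{k,m}(z)+2^M$. A Boolean circuit of size $m^{O_k(1)}$ computes $h(\xi)$ from these digits and $t$. Finally, we clip the output to $[0,1]$.

The width, depth, and connectivity are at most $R$, $K$, and $RK$, respectively, times $m^{O_k(1)}$. Hence $f\in\cR(1,n^\alpha,n^\beta,1,n^{\alpha+\beta})$ for large $m$.

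\emph{Reduction.} By assumption, $\|f-\cT_1\circ g\|_{L^1}\le2^{-12}$ for some $g\in\cR(1,n^{\tilde\alpha},n^{\tilde\beta},n)$. There is then a $u\in[1/4,3/4]$ for which $|f-\cT_1\circ g|$ has average at most $2^{-11}$ over the points $x(\xi)=2^{-r}(\xi+u)$. This map is an encoding. The error exceeds $1/4$ for at most a fraction $2^{-9}$ of the strings $\xi$. For all other $\xi$, \eqref{eq:teacher} gives
\[
\min\{1,[\hat g(\xi)]\}=h(\xi)
\]
for every $\hat g$ satisfying \eqref{eq:ghat}.

Consider the vectors $z=\bar z+qv$ with $\bar z\in\{0,\dots,q-1\}^D$ and $v\in\{0,\dots,\lfloor2^{2m}/q\rfloor-1\}^D$. They make up a fraction at least $1-Dq2^{-2m}\ge1/2$ of all $z$. For some fixed $v$, the fraction of pairs $(\bar z,t)$ with a wrong answer is therefore at most $2^{-8}$. Since $h(\bar z+qv,t)=h(\bar z,t)$, Lemma~\ref{lem:local} recovers $P_{k,m}$ modulo $q$ on $\{0,1\}^D$. As $q>2^m$, it recovers $P_{k,m}$ itself.

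Thus $g$ determines $P_{k,m}$ at cost $m^{O_k(1)}$. The work of its class is $n^{\tilde\alpha+2\tilde\beta+o(1)}\le2^{(1-\delta)m}$, with $\delta>0$ independent of $k$. Proposition~\ref{prop:reduction} contradicts H. \qed

\section{Compression with Unconstrained Depth and Weights}\label{sec:uncond}

We now turn to an obstruction that requires no hypothesis.

\begin{theorem}\label{thm:uncond}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $n,s\in\N$, and $b\ge C\log(2nd)$. Suppose that every $f\in\cS(d,n)$ is within $2^{-b}$, in $L^1([0,1]^d)$, of a ReLU network with connectivity at most $s$ and arbitrary width, depth, and real weights. Then
\[
s>\frac{d\min\{n,b\}}{64}.
\]
\end{theorem}

For $b\ge n$ the bound is sharp up to a constant factor, because $f$ itself has at most $(d+2)n$ weights. Covering numbers cannot give this. The class $\cS(d,n)$ has entropy $O(dnb)$ at accuracy $2^{-b}$, while networks of constant width and connectivity $s$ already have entropy of order at least $s^2$ by \cite[Theorem 2.1]{OB}. An entropy comparison therefore stops at $s\approx\sqrt{dnb}$. Counting linear regions stops at $s\approx n$, since $f$ has at most $2^n$ of them. For $d=n=b$, these arguments give $d^{3/2}$ and $d$, and the true order is $d^2$.

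The idea of the proof is that a network with fewer than $db/64$ neurons has linear regions that are thin in only few directions. Along the other directions, it must reproduce the gradient of $f$ to high precision. For a convex body $K\subseteq\R^d$ and $u\in\R^d$, let $\|u\|_K=\max_{y,y'\in K}u\cdot(y-y')$.

\begin{lemma}\label{lem:width}
If $\phi$ is affine with gradient $u$, then $\|u\|_K\le8d\,\vol(K)^{-1}\int_K|\phi|$.
\end{lemma}

\begin{proof}
Let $y,y'$ attain the maximum and put $\lambda=1/(2d)$. The subsets $(1-\lambda)K+\lambda y$ and $(1-\lambda)K+\lambda y'$ of $K$ are translates of each other and have volume at least $\vol(K)/2$. At corresponding points, the values of $\phi$ differ by $\lambda\|u\|_K$. Hence $\lambda\|u\|_K\vol(K)/2\le2\int_K|\phi|$.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $K\subseteq[0,1]^d$ be a polytope of positive volume, and let $\Delta>1$. There are $k$ facet normals of $K$, with $\Delta^k\le4^d/\vol(K)$, whose span $E$ satisfies
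\[
\dist(u,E)\le(d+1)\Delta\|u\|_K\qquad\text{for all }u\in\R^d .
\]
\end{lemma}

\begin{proof}
Scale each outer facet normal $\nu$ so that $\|\nu\|_K=1$. Select normals one at a time, as long as some normal has distance greater than $\Delta$ from the span of those already selected. The $k$ selected normals span a parallelepiped of $k$-volume at least $\Delta^k$. The projection of $K$ onto $E$ hence has $k$-volume at most $\Delta^{-k}$. Each fiber lies in a ball of radius $\sqrt d/2$ and dimension $j=d-k$, whose volume is $(\pi d/4)^{j/2}/\Gamma(j/2+1)\le e^{\pi d/4}\le4^d$. This gives $\vol(K)\le4^d\Delta^{-k}$.

Let $y_0$ be the centroid of $K$. Minkowski's centroid inequality \cite{BF} states that $\max_{y\in K}\nu\cdot(y-y_0)\ge\|\nu\|_K/(d+1)$. If $h\perp E$ has length $1/((d+1)\Delta)$, then $\nu\cdot h\le1/(d+1)$ for every facet normal, so $y_0+h\in K$. Choosing $h$ along the component of $u$ orthogonal to $E$ gives $\|u\|_K\ge u\cdot h=\dist(u,E)/((d+1)\Delta)$.
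\end{proof}

We also use Warren's bound in the form of \cite[Theorem 8.3]{AnB}. For $M\ge\mu$ polynomials $p_j$ of degree at most $\kappa$ in $\mu$ real variables, the vector $(1_{p_j>0})_{j\le M}$ takes at most $2(2eM\kappa/\mu)^\mu$ values.

\begin{proof}[Proof of Theorem~\ref{thm:uncond}]
Suppose that $s\le d\min\{n,b\}/64$, and set $N=n(d-1)$.

\emph{The target functions.} Write points as $(x,t)\in[0,1]^{d-1}\times[0,1]$, and let $\eta=1/(4nd)$. For $V=(v_1,\dots,v_n)\in[0,1]^N$, with $v_i\in[0,1]^{d-1}$ and $v_0=0$, define
\[
f_V(x,t)=\sum_{i=1}^n\rho\Bigl(t-\frac{i-1}n+\eta\,(v_i-v_{i-1})\cdot x\Bigr)\in\cS(d,n).
\]
Let $X_i$ be the slab $\frac{i-1}n+\frac1{4n}\le t\le\frac in-\frac1{4n}$, which has volume $1/(2n)$. On $X_i$, exactly the first $i$ neurons are active, so $f_V$ is affine with gradient $(\eta v_i,i)$.

\emph{The approximating networks.} Let $g$ approximate $f_V$ as assumed. Neurons whose incoming weights and bias all vanish can be deleted, which leaves at most $s$ hidden neurons. The network is then described by one of at most $(s+d+2)^{2s}$ graphs and by a weight vector $\theta\in\R^s$. The activation patterns divide the cube, up to null sets, into at most $2^s$ polytopes. Once the graph and the pattern are fixed, the gradients of the output and of all preactivations are polynomials in $\theta$ of degree at most $s$.

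\emph{Recovering the gradients.} Within $X_i$, the polytopes of volume less than $2^{-s}/(4n)$ have total volume at most $1/(4n)$. Some other polytope $K\subseteq X_i$ therefore has average error at most $4n2^{-b}$. On $K$, Lemma~\ref{lem:width} gives
\[
\|\nabla f_V-\nabla g\|_K\le32nd\,2^{-b}.
\]
Apply Lemma~\ref{lem:thin} with $\Delta=2^{b/2}$. For $C$ large, the number of selected normals is at most
\[
\frac{2\,(s+2d+\log(4n))}{b}\le\frac d8,
\]
and hence at most $k_0=\lfloor(d-1)/4\rfloor$. Each of them is parallel to a coordinate vector or to the gradient of a preactivation. We divide the estimate of Lemma~\ref{lem:thin} by $\eta$ and drop the last coordinate. This yields coefficients $\lambda_i\in\R^{k_0}$ with
\begin{equation}\label{eq:tube}
\|v_i-\Psi_i(\theta,\lambda_i)\|_\infty\le128\,n^2d^2(d+1)\,2^{-b/2}\le\delta:=2^{-\lfloor b/4\rfloor}.
\end{equation}
Here $\Psi_i$ consists of the first $d-1$ coordinates of $\eta^{-1}\nabla g$ plus a linear combination, with coefficients $\lambda_i$, of $k_0$ coordinate vectors or preactivation gradients. It is a polynomial map of degree at most $s+1$, determined by the graph, one pattern, and $k_0$ indices.

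\emph{Counting.} The map $\Psi=(\Psi_1,\dots,\Psi_n)$ has $\mu=s+nk_0\le N/2$ variables. As $V$ varies, it ranges over a family of at most
\[
F=(s+d+2)^{2s}\,2^{sn}\,(s+d)^{nk_0}
\]
maps. Divide $(-1,2]^N$ into half-open cubes of side $\delta$. The cube containing a value of $\Psi$ is determined by the signs of $N(3/\delta+1)\le4N/\delta$ polynomials. By Warren's bound, the image of each $\Psi$ meets at most $2(8eN(s+1)/\delta)^{N/2}$ cubes. By \eqref{eq:tube}, the concentric cubes of side $3\delta$ together cover $[0,1]^N$. Comparing volumes,
\[
1\le2F\,\bigl(8eN(s+1)/\delta\bigr)^{N/2}(3\delta)^N .
\]
Taking logarithms and using $s\le N$, we obtain
\[
\tfrac N2\lfloor b/4\rfloor\le sn+O\bigl(N\log(2nd)\bigr).
\]
For $C$ large this implies $sn\ge Nb/10$, so that $s\ge db/20$. This contradicts our assumption.
\end{proof}

\appendix

\section{Notation and Basic Conventions}\label{app:notation}

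Logarithms are to base $2$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$-th unit vector, $\oplus$ for addition modulo $2$, and $a\bmod p$ for the residue in $\{0,\dots,p-1\}$. Distances are Euclidean unless stated otherwise. Boolean circuits have fan-in two, and their size includes the wires of any queries.

We describe networks as operations on registers. A nonnegative register is one neuron, and a signed register $v$ is the pair $\rho(v),\rho(-v)$. Multiplication by $2^j$ takes $j$ layers. Maxima and minima, and hence clipping and medians, are computed through $\max\{u,v\}=u+\rho(v-u)$. Boolean circuits are simulated with polynomial overhead through $1-u$ and $\rho(u+v-1)$.

All our constructions use weights of magnitude at most $4$. On $[0,1]^d$, these can be brought into $[-1,1]$ as follows. Replace each input and each neuron by four copies, supply the biases through four constant neurons per layer, and divide the weights by four. This adds one layer and changes our bounds on width and connectivity by constant factors.

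\section{Auxiliary Results}

The following two lemmata are variants of bit extraction \cite{BMM,Tel} with bounded weights.

\begin{lemma}\label{lem:digitize}
Let $r\in\N$ and let $\tau\le1/4$ be a power of two. A network of width, depth, and connectivity $(r\log(1/\tau))^{O(1)}$ returns the first $r$ binary digits of every $x\in[0,1]$ with $\dist(x,2^{-r}\Z)\ge\tau$.
\end{lemma}

\begin{proof}
Set $x_1=x$, $\xi_j=\min\{1,\rho(x_j-1/2)/\tau\}$, and $x_{j+1}=\rho(2x_j-\xi_j)$. By induction, $x_j$ is the fractional part of $2^{j-1}x$, and it has distance at least $\tau$ from $1/2$ for $j\le r$. Hence $\xi_j$ is the $j$-th digit. Division by $\tau$ takes $\log(1/\tau)$ layers.
\end{proof}

\begin{lemma}\label{lem:functional}
Let $N,M\in\N$ and $c_1,\dots,c_N\in[0,2^M]$. A network of constant width and depth $O(N+M)$ maps $\sum_{j\le N}y_j2^{-j}$ to $\sum_{j\le N}c_jy_j$, for all $y_1,\dots,y_N\in\{0,1\}$.
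\end{lemma}

\begin{proof}
Let $\tau=2^{-N-1}$ and $y_0=0$. Define $r_1=\sum_jy_j2^{-j}+\tau$ and $r_{j+1}=2r_j-y_j$. For $j\le N$, we have $r_j\in(0,1)$ and $|r_j-1/2|\ge\tau$, and $r_j>1/2$ exactly when $y_j=1$.

The network iterates the tent map, with $t_1=r_1$ and $t_{j+1}=2\rho(t_j)-4\rho(t_j-1/2)$. This map is symmetric about $1/2$. Induction hence shows that $t_j=r_j$ if $y_{j-1}=0$ and $t_j=1-r_j$ otherwise. Consequently,
\[
u_j:=\rho(t_j-1/2)-\rho(t_j-1/2-\tau)=\tau\,(y_j\oplus y_{j-1}),\qquad\tau y_j=|\tau y_{j-1}-u_j| .
\]
Each scaled digit $\tau y_j$ is thus obtained with $O(1)$ further layers. Accumulate $\sum_j2^{-M}c_j\,\tau y_j$ in one register, and double it $N+M+1$ times.
\end{proof}

\end{document}
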